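\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\epsilon}
\newcommand{\ty}{\tilde y}
\newcommand{\tq}{\tilde q}
\newcommand{\tw}{\tilde w}
\newcommand{\I}{\mathcal I}
\newcommand{\Lin}{\mathcal L}
\allowdisplaybreaks

\begin{document}

\title[$\epsilon$-uniform error bounds for a CH control problem]
{Error Bounds Uniform in $\epsilon$ for Finite Difference Approximation of a
Cahn-Hilliard Control Problem with Smooth Spinodal Data and Small Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65M06, 65M12, 49M41, 35B25}
\keywords{Optimal control problem, Cahn-Hilliard equation, Spinodal interval,
Parameter-uniform convergence.}

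\begin{abstract}
We ask whether a difference scheme for the distributed optimal control problem (OCP)
for the Cahn-Hilliard (CH) equation on a cube has to resolve the interface parameter
$\e$. Let the initial and target states be smooth, compatible with the boundary
conditions and independent of $\e$. Suppose that their values lie in the spinodal
interval, where the CH flow amplifies perturbations at a rate of order $\e^{-2}$. We prove
that, when the control cost $\lambda$ is below a threshold independent of $\e$, the optimal
control is unique and the global minimizers of the implicit scheme converge at the rate
$\delta_t+h^2$ with a constant independent of $\e$. In the mean square norm no mesh
condition is needed. In the maximum norm we need a fine mesh with $\delta_t$ between two
powers of $h$, again independently of $\e$. For smooth data with arbitrary values the mean
square bound holds up to a term $O(\lambda^K)$, for any $K$, and an example shows that uniform
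convergence can then fail. We also show that three closely related schemes can lose linearized
stability when $\e$ is not resolved.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}
Our subject is the discretization of the distributed optimal control problem (OCP)
\begin{equation}\label{OCP}
\min_{u\in L^2(0,T;L^2(\Omega))}\ J=\frac12\int_0^T\!\!\int_\Omega (y-\widehat y)^2\,dx\,dt
+\frac\lambda2\int_0^T\!\!\int_\Omega u^2\,dx\,dt,
\end{equation}
in which the state obeys the Cahn-Hilliard (CH) equation
\begin{equation}\label{state}
\begin{cases}
y_t=\Delta f(y)-\e^2\Delta^2y+u&\text{in }\Omega\times(0,T),\\
\partial_\nu y=\partial_\nu\Delta y=0&\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=y_0.
\end{cases}
\end{equation}
Here $\Omega=(0,1)^d$, $d\le3$, $f(y)=y^3-y$ and $\e,\lambda\in(0,1]$. The optimality
system consists of \eqref{state}, the relation $p=\lambda u$ and the adjoint equation
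\begin{equation}\label{adjoint}
-p_t=f'(y)\Delta p-\e^2\Delta^2p+\widehat y-y,\qquad p(\cdot,T)=0,
\end{equation}
with the same boundary conditions.

The CH equation is most unstable in the \emph{spinodal interval} $|y|<1/\sqrt3$, where $f'<0$.
Its linearization at $y=0$ multiplies waves of length comparable to $\e$ by factors up to
$\exp(T/(4\e^2))$, and the equation with $\e=0$ is backward parabolic. One therefore expects that
the mesh size $h$ must resolve $\e$ and that the time step $\delta_t$ must resolve $\e^2$. Garai and
Mandal \cite{GM} proposed three difference schemes, $\textbf S1$, $\textbf S2$ and $\textbf S3$, for
\eqref{state}-\eqref{adjoint}. Their analysis assumes a smooth solution and bounded $f'$. It
rests on Gronwall's inequality with growth rates of order $\e^{-2}$, and so requires
$\delta_t=O(\e^2)$. Yet they report good results with larger steps
\cite[Remark 3.5]{GM}. This suggests a question. \emph{Can the OCP be approximated with an error
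that does not depend on $\e$ at all, even if the state never leaves the spinodal interval?}

We show that it can. Throughout, $y_0$ and $\widehat y$ are assumed to be \emph{smooth}, by which we mean
that their even $2$-periodic extensions in each space variable are $C^\infty$ (up to $t=0,T$).
We fix an integer $K\ge1$, and some results use one of the following assumptions:
\begin{itemize}
\item[(H1)] all values of $y_0$ and $\widehat y$ lie in one compact interval on which $f'\ne0$;
\item[(H2)] $\e\ge\lambda^K$.
\end{itemize}
The main case is (H1) with $f'<0$. We use the implicit scheme $\textbf S1$ with the modified adjoint
equation of \cite[Remark 3.7]{GM}. We call it $\textbf S1^*$, and we select the solutions that
minimize the discrete cost globally. Under (H1), and for $\lambda$ below a threshold independent of
$\e$, we prove
\[
\sup_{0<\e\le1}\ \max_n\big\{\|y^n-Y^n\|_{\infty,h}+\|p^n-P^n\|_{\infty,h}\big\}
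\le C_\lambda(\delta_t+h^2)
\]
on fine meshes with $\delta_t$ between two fixed powers of $h$ (Theorem \ref{thm_max}). In the mean
square norm the same rate holds on every mesh. Without (H1) the mean square bound
holds with an additional term $C\lambda^K$ (Theorem \ref{thm_L2}), and this term cannot simply be
deleted (Proposition \ref{prop_jump}). Uniqueness and $\e$-uniform regularity of the
optimal solution, under (H1) or (H2) and for small $\lambda$, are part of the conclusion
(Theorem \ref{thm_reg}). The choice of scheme matters: the linearizations of $\textbf S1$, $\textbf S2$ and
$\textbf S3$ can be singular or exponentially unstable, even for constant data
(Proposition \ref{prop_lin}).

Let us place these results among earlier studies. Existence and optimality conditions for
distributed control of the CH equation are treated in \cite{HW}, and feedback stabilization and its
discretization in \cite{EFKR}. For the uncontrolled equation, Feng and Prohl \cite{FP} obtained
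error constants polynomial in $1/\e$; see \cite{GWYY} for finite differences and \cite{GLL} for a
recent extension to two-phase flow. The closest error analysis that we know for an OCP is that of
Chrysafinos and Plaka \cite{CP}. They treat the Allen-Cahn equation with control constraints and obtain
constants polynomial in $1/\e$, using a spectral estimate, a second order condition and mesh
restrictions in terms of $\e$. Spectral estimates are designed for developed interfaces, which our
assumptions exclude. They fail in the spinodal interval, where we know of no earlier bound
with even a polynomial constant.

Several ideas that we use are known. That a control problem can be well posed although its
state equation is not, as for the backward heat equation, goes back to Lions \cite{Lions}.
Lemma \ref{lem_stab} adapts the method of Ahmad Ali, Deckelnick and Hinze \cite{ADH1,ADH2}, who deduce
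global optimality and error bounds for semilinear elliptic problems from smallness of the adjoint
state; see \cite{EK} for a CH-type system. Lemma \ref{lem_app} is an expansion of the kind used for
cheap control \cite{OJ}, and we reach the maximum norm by Strang's higher order consistency argument
\cite{Strang}. The main new step is Lemma \ref{lem_solve}, which gives regularity uniformly in $\e$.

Section \ref{Section2} fixes the notation and recalls the schemes. Section \ref{Section3} contains
the convergence proofs. Section \ref{Section4} gives examples that mark the limits of the results.

\section{Notation and Difference Schemes}\label{Section2}
We identify functions on $\Omega$ with their even extensions to the torus $(\mathbb R/2\mathbb Z)^d$,
whose measure is normalized to one. This encodes the boundary conditions. At a fixed time,
$(\cdot,\cdot)$ is the $L^2$ inner product, $\bar z$ is the mean of $z$, and
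$\|z\|_k^2=\sum_{|\alpha|\le k}(\partial^\alpha z,\partial^\alpha z)$ defines the norm of $H^k$.
The space-time $L^2$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write
$L^2H^k=L^2(0,T;H^k)$ and
\[
W^k=L^2H^{k+4}\cap H^1(0,T;H^k)\subset C([0,T];H^{k+2}),
\]
and we use the same symbols for pairs of functions. A state $y$ is \emph{admissible} if $y\in W^0$ and
$y(0)=y_0$. Its control $u$ is then given by \eqref{state}. Optimal always means globally optimal.

It is convenient to put
\[
\kappa=\sqrt\lambda,\qquad D=\kappa\partial_t,\qquad q=p/\kappa=\kappa u,\qquad
|w|_k=\max_{i+|\alpha|\le k}\ \sup_{x,t}|D^i\partial^\alpha w|.
\]
With $Ay=Dy-\kappa\Delta f(y)+\kappa\e^2\Delta^2y$, the cost is
$J(y)=\frac12\|y-\widehat y\|^2+\frac12\|Ay\|^2$. For $w=(y,q)$ define
\begin{equation}\label{defF}
Fw=\big(Ay-q,\ -Dq-\kappa f'(y)\Delta q+\kappa\e^2\Delta^2q+y-\widehat y\big).
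\end{equation}
The optimality system is $Fw=0$ with the \emph{end conditions} $y(0)=y_0$, $q(T)=0$.
Perturbations $(z,r)$ satisfy the \emph{homogeneous end conditions} $z(0)=0$, $r(T)=0$.

Let $1/h$ and $N_t$ be positive integers, $\delta_t=T/N_t$ and $t_n=n\delta_t$. The nodes are the
points of $h\mathbb Z^d\cap\overline\Omega$. Grid functions are also extended evenly, $\Delta_h$ is the
$(2d+1)$-point Laplacian, and $\|\cdot\|_{\infty,h}$ is the maximum over the nodes. The schemes of
\cite{GM} have the form
\begin{align}
\frac{Y^{n+1}-Y^n}{\delta_t}&=\Delta_h\varphi^n-\e^2\Delta_h^2Y^{n+1}+\frac1\lambda P^n,\label{dstate}\\
-\frac{P^{n+1}-P^n}{\delta_t}&=f'(Y^{n+\iota})\Delta_hP^n-\e^2\Delta_h^2P^n+\widehat Y^{n+1}-Y^{n+1},
\label{dadjoint}
\end{align}
with $Y^0=y_0$, $\widehat Y^n=\widehat y(t_n)$ at the nodes and $P^{N_t}=0$. The schemes
$\textbf S1$, $\textbf S2$, $\textbf S3$ take $\iota=0$ and, respectively,
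\[
\varphi^n=f(Y^{n+1}),\qquad \varphi^n=(Y^n)^2Y^{n+1}-Y^n,\qquad \varphi^n=(Y^n)^3-3Y^n+2Y^{n+1}.
\]
The scheme $\textbf S1^*$ takes $\varphi^n=f(Y^{n+1})$ and $\iota=1$.

On $(t_n,t_{n+1})$ we give discrete states and targets their values at level $n+1$, and discrete
adjoint states and controls their values at level $n$. Integration in time and the trapezoidal rule
in space then define the discrete space-time inner product, with norm $\|\cdot\|_h$. For this inner
product $-\Delta_h$ is symmetric and nonnegative. Its kernel consists of the constants and its other
eigenvalues are at least $4h^{-2}\sin^2(\pi h/2)\ge4$. We denote multilinear interpolation in space by
$\I$. By convexity, $\|\I Z\|\le\|Z\|_h$. Set
\[
(A_hY)^n=\kappa\Big(\frac{Y^{n+1}-Y^n}{\delta_t}-\Delta_hf(Y^{n+1})+\e^2\Delta_h^2Y^{n+1}\Big)
\]
and $J_h(Y)=\frac12\|Y-\widehat Y\|_h^2+\frac12\|A_hY\|_h^2$.
This function is continuous and coercive, so it has a minimizer $Y$ subject to $Y^0=y_0$. We put
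$Q=A_hY$, $Q^{N_t}=0$, $U=Q/\kappa$, $P=\kappa Q$, and call $(Y,U)$ a \emph{discrete optimal pair}.
Summation by parts shows that $F_h(Y,Q)=0$, where the components of $F_h(Y,Q)$ on $(t_n,t_{n+1})$ are
$(A_hY)^n-Q^n$ and
\[
-\kappa\frac{Q^{n+1}-Q^n}{\delta_t}-\kappa f'(Y^{n+1})\Delta_hQ^n+\kappa\e^2\Delta_h^2Q^n
+Y^{n+1}-\widehat Y^{n+1}.
\]
Thus $(Y,P)$ solves $\textbf S1^*$, and this scheme is solvable on every mesh.

Constants $C$ and thresholds $\kappa_0,\lambda_0$ may depend on $y_0,\widehat y,T,K$ and on the
quantities fixed in each statement. They never depend on $\e,\lambda,\delta_t,h$. Constants
$C_\lambda$ may also depend on $\lambda$.

\section{Convergence of the Scheme}\label{Section3}
We prove three lemmas and then the main theorems. The first lemma takes the place of Gronwall's inequality.

\begin{lemma}[Stability of minimizers]\label{lem_stab}
For each $B>0$ there is $\kappa_0>0$ such that the following holds for $\kappa\le\kappa_0$ and
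$\e\in[0,1]$. Let $\tw=(\ty,\tq)\in W^0$ satisfy the end conditions, and let $\sup|\ty|$,
$\sup|\Delta\tq|$ and $J(\ty)$ be at most $B$. Then every admissible $y$ with $J(y)\le J(\ty)$ satisfies
\[
\|(y,Ay)-\tw\|\le5\|F\tw\|.
\]
The same is true for grid functions on any mesh, with $\Delta_h,A_h,J_h,F_h$ and $\|\cdot\|_h$.
\end{lemma}
\begin{proof}
Put $z=y-\ty$, $v=Ay-A\ty$, $E^2=\|z\|^2+\|v\|^2$ and $F\tw=(g_1,g_2)$. Since $J(y)\le J(\ty)\le B$, we have
$E^2\le8B$. Moreover $z(0)=0$ and
\begin{equation}\label{zeq}
Dz-\kappa\Delta\phi+\kappa\e^2\Delta^2z=v,\qquad \phi=f'(\ty)z+3\ty z^2+z^3.
\end{equation}
Expanding the squares gives
$J(y)-J(\ty)=\frac12E^2+\langle\ty-\widehat y,z\rangle+\langle\tq+g_1,v\rangle$.
We insert \eqref{zeq} in $\langle\tq,v\rangle$ and integrate by parts, which leads to
\begin{equation}\label{expand}
J(y)-J(\ty)=\tfrac12E^2+\langle g_1,v\rangle+\langle g_2,z\rangle
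-\kappa\langle\Delta\tq,3\ty z^2+z^3\rangle .
\end{equation}

We must bound the cubic term without help from $\e$. The mean of \eqref{zeq} is $D\bar z=\bar v$.
Hence $\kappa\bar z(t)^2\le2\|z\|\|v\|\le E^2$ and $\int_0^T\bar z^4\,dt\le\kappa^{-1}E^4$.
Now test \eqref{zeq} with $(-\Delta)^{-1}(z-\bar z)$. The time derivative and the fourth order term
give nonnegative contributions, so $\kappa\langle\phi,z-\bar z\rangle\le E^2$. By Young's inequality,
pointwise,
\[
\phi\,(z-\bar z)\ge\tfrac12z^4-C(z^2+\bar z^2+\bar z^4).
\]
Together with $E^2\le 8B$ these bounds give $\|z^2\|^2\le C\kappa^{-1}E^2$. Consequently
\[
\kappa|\langle\Delta\tq,3\ty z^2+z^3\rangle|\le C\kappa\big(\|z\|^2+\|z\|\|z^2\|\big)
\le C\kappa^{1/2}E^2\le\tfrac14E^2
\]
if $\kappa_0$ is small. The left side of \eqref{expand} is nonpositive, so $E\le4\|F\tw\|$. The claim
follows because $Ay-\tq=v+g_1$.

In the discrete case \eqref{expand} follows by summation by parts. The time derivative was used in two other
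places, both through a lower bound. There we use
$(Z^{n+1}-Z^n,Z^{n+1})\ge\frac12(Z^{n+1},Z^{n+1})-\frac12(Z^n,Z^n)$, which holds for any inner product.
The remaining steps need only the properties of $\Delta_h$ listed in Section \ref{Section2}.
\end{proof}

\begin{lemma}[Approximate solutions]\label{lem_app}
There are smooth pairs $w^{(l)}=(y^{(l)},q^{(l)})$, $l\ge0$, that satisfy the end conditions and, for
each fixed $l$ and $k$,
\[
|w^{(l)}|_k\le C,\qquad |w^{(l)}-w^{(0)}|_k\le C\kappa,\qquad |Fw^{(l)}|_k\le C\kappa^{l+1}.
\]
The values of $y^{(0)}$ lie in the convex hull of the values of $y_0$ and $\widehat y$.
\end{lemma}
\begin{proof}
Write $Fw=F_0w-(0,\widehat y)+\kappa G(w)$, where $F_0(z,r)=(Dz-r,\,z-Dr)$. Then $G(w)$ is a polynomial
with bounded coefficients in $w$ and its space derivatives. In the variables $v_\pm=z\pm r$, the problem
$F_0(z,r)=g$ with homogeneous end conditions reads
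\[
Dv_\pm=\pm v_\pm+g_1\mp g_2,\qquad v_-(0)=-v_+(0),\qquad v_+(T)=v_-(T).
\]
Integrate $v_-$ forward and $v_+$ backward in time. Both kernels $\kappa^{-1}e^{-|t-s|/\kappa}$ have
integral at most one, and the end values are coupled through the factor $e^{-T/\kappa}\le e^{-T}<1$.
So there is a unique solution, bounded by $C|g|_0$. Differentiating the equations gives
$|F_0^{-1}g|_k\le C|g|_k$. Define
\[
w^{(0)}=(y_0,0)+F_0^{-1}(0,\widehat y-y_0),\qquad w^{(l+1)}=w^{(l)}-F_0^{-1}Fw^{(l)}.
\]
Then $Fw^{(0)}=\kappa G(w^{(0)})$ and $Fw^{(l+1)}=\kappa\big(G(w^{(l+1)})-G(w^{(l)})\big)$. The bounds follow
by induction on $l$, for all $k$ simultaneously. Finally $y^{(0)}-D^2y^{(0)}=\widehat y$,
$y^{(0)}(0)=y_0$ and $Dy^{(0)}(T)=0$. The maximum principle in $t$ gives the last assertion.
\end{proof}

To obtain convergence at fixed $\lambda$ we have to correct $w^{(l)}$ to an exact solution, keeping
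the bounds independent of $\e$. Given $\tw$, put
\[
\Phi_\theta(w)=\theta^{-1}\big(F(\tw+\theta w)-F\tw\big)\quad(0<\theta\le1),\qquad \Phi_0=F'(\tw).
\]

\begin{lemma}[Solvability uniformly in $\e$]\label{lem_solve}
Fix an integer $j\ge1$ and numbers $B,\nu>0$. Put $k=4j$, $m=3k+10$ and $M=(4K+1)(k+4)+1$. There is
$\kappa_0>0$ such that the following holds for $\kappa\le\kappa_0$. Let $|\tw|_{m+3}\le B$, and suppose that
$|f'(\ty)|\ge\nu$ everywhere or that {\rm(H2)} holds. If $\theta\in[0,1]$ and $|g|_m\le\kappa^M$, then
$\Phi_\theta(w)=g$ has a solution with homogeneous end conditions such that
\[
|w|_j\le\kappa^{-M}|g|_m.
\]
For $\theta=0$ no smallness of $g$ is needed.
\end{lemma}
\begin{proof}
The last sentence follows from the rest by linearity. Put $\Gamma=|g|_m$ and $w=(z,r)$.
The derivative $\Lin=F'(y,q)$ has the components
\begin{align*}
(\Lin w)_1&=Dz+\kappa\e^2\Delta^2z-\kappa\Delta(f'(y)z)-r,\\
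(\Lin w)_2&=-Dr+\kappa\e^2\Delta^2r-\kappa f'(y)\Delta r+(1-6\kappa y\Delta q)z.
\end{align*}
If $12\kappa|y\Delta q|\le1$ and $w$ satisfies the homogeneous end conditions, the usual duality
computation gives
\begin{equation}\label{cross}
\langle(\Lin w)_2,z\rangle-\langle(\Lin w)_1,r\rangle
=\|r\|^2+\langle(1-6\kappa y\Delta q)z,z\rangle\ge\tfrac12\|w\|^2 .
\end{equation}
Steps 1 and 2 concern the case $|f'(\ty)|\ge\nu$. They solve the problem for frequencies below
a small multiple of $1/\e$. Step 3 removes the residual.

\emph{Step 1: an estimate for low frequencies.} Let $\Pi$ be the Fourier projection onto the modes on which
$-\Delta\le\nu/(4\e^2)$. Suppose that $w$ satisfies the homogeneous end conditions and
\begin{equation}\label{galerkin}
w=\Pi w,\qquad \Pi\Phi_\theta(w)=\Pi g,\qquad \sup_t\|w\|_{m-1}\le c_0 .
\end{equation}
We fix $c_0\in(0,1]$ so small that $a=f'(\ty+\theta z)$ satisfies $|a|\ge\nu/2$. Then $a$ has a constant sign.
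The operator $\mathcal P=\e^2\Delta^2-\nabla\cdot(a\nabla)$ is symmetric, and
\begin{equation}\label{definite}
\operatorname{sign}(a)\,(\mathcal P\psi,\psi)\ge\tfrac\nu4\|\nabla\psi\|_0^2\qquad\text{if }\psi=\Pi\psi .
\end{equation}
For $|\alpha|\le m$ the functions $z_\alpha=\partial^\alpha z$ and $r_\alpha=\partial^\alpha r$ satisfy
\begin{align}
Dz_\alpha+\kappa\Pi\mathcal Pz_\alpha-r_\alpha&=\Pi(\partial^\alpha g_1+\kappa R_\alpha),\label{za}\\
-Dr_\alpha+\kappa\Pi\mathcal Pr_\alpha+z_\alpha&=\Pi(\partial^\alpha g_2+\kappa S_\alpha),\label{ra}
\end{align}
where
\begin{align*}
R_\alpha&=\partial^\alpha\Delta\big(f'(\ty)z+3\theta\ty z^2+\theta^2z^3\big)-\nabla\cdot(a\nabla z_\alpha),\\
S_\alpha&=\partial^\alpha(a\Delta r)-\nabla\cdot(a\nabla r_\alpha)
+\partial^\alpha\big((6\ty z+3\theta z^2)\Delta\tq\big).
\end{align*}
Expand by Leibniz's rule. The derivatives of $w$ of order $m+2$ cancel. Each remaining term is a
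product of derivatives of $\tw$ of order at most $m+2$ and of one to three derivatives of $w$ of total
order at most $m+2$. All derivatives of $w$ in such a product, except one of highest order, have order at most
$m/2+1$. Since $m/2+4\le m-1$ and $H^2\subset L^\infty$, they are bounded in $W^{1,\infty}$ by
\eqref{galerkin}. Hence $R_\alpha$ is a sum of terms $b\,\partial^\beta z$ with $|\beta|\le m+1$, and
$S_\alpha$ is a sum of terms $b\,\partial^\beta r$ with $|\beta|\le m+1$ and $b\,\partial^\beta z$ with
$|\beta|\le m$. In each term $\|b(t)\|_{W^{1,\infty}}\le C$. At every time we therefore have
\begin{gather}
|(R_\alpha,z_\alpha)|\le C\|w\|_m\|z\|_{m+1},\qquad |(S_\alpha,r_\alpha)|\le C\|w\|_m\|r\|_{m+1},\label{com1}\\
|(R_\alpha,r_\alpha)|+|(S_\alpha,z_\alpha)|\le C\|w\|_m\big(\|w\|_m+\min\{\|z\|_{m+1},\|r\|_{m+1}\}\big).\label{com2}
\end{gather}
The minimum is available because one integration by parts moves the extra derivative from either
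unknown to the other.

When $a<0$, each of \eqref{za} and \eqref{ra} is posed in its ill-posed time direction. We can still gain one
derivative of $z$ away from $t=T$ and one derivative of $r$ away from $t=0$, and by \eqref{com2} this
is enough. Let $\chi=1-t/T$ and
\[
X^2=\int_0^T\|w\|_m^2\,dt,\qquad X_1^2=\int_0^T\big(\chi\|z\|_{m+1}^2+(1-\chi)\|r\|_{m+1}^2\big)dt .
\]
Test \eqref{za} with $\chi z_\alpha$ and \eqref{ra} with $(1-\chi)r_\alpha$. No terms arise at $t=0$ or $t=T$, and
the time derivatives contribute $\frac\kappa{2T}(\|z_\alpha\|^2+\|r_\alpha\|^2)$. Summing over $\alpha$ and using
\eqref{definite} and \eqref{com1}, we get $\kappa X_1^2\le C(X^2+\Gamma X+\kappa XX_1)$. Thus
\begin{equation}\label{gain}
\kappa^{1/2}X_1\le C(X+\Gamma).
\end{equation}
Next test \eqref{ra} with $z_\alpha$ and \eqref{za} with $-r_\alpha$, and add. The terms containing $D$ and
$\mathcal P$ cancel. The square of the minimum in \eqref{com2} is at most the integrand of $X_1^2$. Hence,
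by \eqref{gain},
\[
X^2\le C\Gamma X+C\kappa X(X+X_1)\le C\Gamma X+C\kappa^{1/2}X(X+\Gamma),
\]
and $X\le C\Gamma$ for small $\kappa$. The same expansion of products bounds all terms of $\Phi_\theta(w)$ of
spatial order at most two by $C\|w\|_m$ in $H^{m-2}$, apart from the time derivatives. Also
$\e^2\|\Delta^2w\|_{m-2}\le C\|w\|_m$, because $w=\Pi w$. So \eqref{galerkin} gives
$\|Dw\|_{L^2H^{m-2}}\le C\Gamma$. Each component of $w$ vanishes at one end of $[0,T]$, so
$\kappa\sup_t\|w\|_{m-1}^2\le CX\|Dw\|_{L^2H^{m-2}}$. We conclude that
\begin{equation}\label{low}
\sup_t\|w\|_{m-1}\le C\kappa^{-1/2}\Gamma<c_0,\qquad \|\Phi_\theta(w)\|_{L^2H^{m-2}}\le C\Gamma ,
\end{equation}
where the strict inequality holds for small $\kappa$ since $\Gamma\le\kappa^M$.

\emph{Step 2: existence for low frequencies.} On the range of $\Pi$, the operator $\Pi\Phi_0$ with
homogeneous end conditions defines a linear two-point problem for a finite system of ordinary
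differential equations. By \eqref{cross} it is uniquely solvable. Consider the homotopy
\[
w\mapsto(\Pi\Phi_0)^{-1}\Pi\big(sg+\Phi_0w-\Phi_{s\theta}(w)\big),\qquad 0\le s\le1,
\]
on the closed ball of radius $c_0$ in $C([0,T];\Pi H^{m-1})$. The difference $\Phi_0w-\Phi_{s\theta}(w)$
contains no time derivative, so the homotopy is continuous and compact. It vanishes for $s=0$.
By Step 1, applied to $s\theta$ and $sg$, it has no fixed point on the boundary of the ball. The
Leray-Schauder theorem gives a solution $w^1$ of \eqref{galerkin}. Its residual
$g^1=g-\Phi_\theta(w^1)$ satisfies $\Pi g^1=0$. By \eqref{low},
\[
\|g^1\|_{L^2H^k}\le C\e^{m-2-k}\Gamma=C\e^{2k+8}\Gamma .
\]
If (H2) is assumed instead, we take $w^1=0$ and $g^1=g$. Put $\varrho=\kappa\e^2$ and
$\Lambda=\varrho^{-(k+4)/2}$. By the choice of $M$, in both cases
\begin{equation}\label{start}
\sup_t\|w^1\|_{k+4}+\Lambda^2\|g^1\|_{L^2H^k}\le C\kappa^{1-M}\Gamma\le C\kappa .
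\end{equation}

\emph{Step 3: removal of the residual.} Let $\Lin=F'(\tw+\theta w^1)$, acting on pairs in $W^k$ with
homogeneous end conditions. For small $\kappa$, \eqref{cross} gives $\|w\|\le2\|\Lin w\|$. The operator
\[
\Lin_0(z,r)=(Dz+\varrho\Delta^2z,\ -Dr+\varrho\Delta^2r)
\]
is an isomorphism onto $L^2H^k$, as one sees mode by mode. When its squared norm is expanded the mixed
terms are nonnegative, so $\varrho\|w\|_{W^k}\le C\|\Lin_0w\|_{L^2H^k}$. The difference $\Lin-\Lin_0$ maps
$L^2H^{k+2}$ to $L^2H^k$ with norm at most $C$, and is therefore compact on $W^k$. By the Fredholm
alternative $\Lin$ is invertible. By interpolation and Young's inequality,
\begin{align*}
\varrho\|w\|_{W^k}&\le C\|\Lin w\|_{L^2H^k}+C\|w\|_{L^2H^{k+2}}\\
&\le C\|\Lin w\|_{L^2H^k}+\tfrac\varrho2\|w\|_{W^k}+C\varrho^{-(k+2)/2}\|w\| .
\end{align*}
So $\Lin^{-1}:L^2H^k\to W^k$ has norm at most $C\Lambda$.

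The remainder $\mathcal R(v)=\Phi_\theta(w^1+v)-\Phi_\theta(w^1)-\Lin v$ consists of quadratic and cubic
terms with at most two space derivatives. Since $H^k$ and $H^{k+2}$ are algebras and
$W^k\subset C([0,T];H^{k+2})$, the map $\mathcal R:W^k\to L^2H^k$ has Lipschitz constant at most $Cs$ on the
ball of radius $s\le1$. By \eqref{start}, for small $\kappa$, the map
$v\mapsto\Lin^{-1}(g^1-\mathcal R(v))$ is a contraction of the ball of radius
$2\|\Lin^{-1}g^1\|_{W^k}$. With its fixed point $v$, the pair $w=w^1+v$ solves $\Phi_\theta(w)=g$.

The norm of $w$ in $C([0,T];H^{k+2})$, and hence in $C([0,T];C^k)$, is at most $C\kappa^{1-M}\Gamma\le1$. The equation
expresses $Dw$ through $g$ and at most four space derivatives of $w$. Differentiating it repeatedly, and
recalling that $k=4j$, we obtain $|w|_j\le C\kappa^{1-M}\Gamma\le\kappa^{-M}\Gamma$.
\end{proof}

\begin{theorem}[Uniqueness and uniform regularity]\label{thm_reg}
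Assume {\rm(H1)} or {\rm(H2)}, and fix $j\ge4$. There are $\lambda_0>0$ and $C$, independent of $\e$, such
that for $\lambda\le\lambda_0$ the OCP \eqref{OCP}-\eqref{state} has exactly one optimal pair $(y,u)$.
The pair $w^*=(y,\kappa u)$ satisfies the optimality system and $|w^*|_j\le C$. Under {\rm(H1)} we also have
$|f'(y)|\ge1/C$.
\end{theorem}
\begin{proof}
Take $m$ and $M$ from Lemma \ref{lem_solve}, and put $\tw=w^{(M)}$ and $g=-F\tw$. For small $\kappa$,
Lemma \ref{lem_app} gives $|\tw|_{m+3}\le C$ and $|g|_m\le C\kappa^{M+1}\le\kappa^M$. Under (H1) it also shows that
$|f'(\ty)|$ is bounded below by a positive constant. Lemma \ref{lem_solve} with $\theta=1$ now gives a pair
$w^*=(y^*,q^*)$ that satisfies the end conditions, $Fw^*=0$ and $|w^*-\tw|_j\le C\kappa$. This pair has
the stated bounds. Since $Ay^*=q^*$, we have $J(y^*)\le C$. By Lemma \ref{lem_stab}, applied to $w^*$, every admissible
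$y$ with $J(y)\le J(y^*)$ equals $y^*$. So $y^*$ is the unique minimizer.
\end{proof}

\begin{theorem}[Convergence of $\textbf S1^*$ in the mean square norm]\label{thm_L2}
Let $(y,u)$ be an optimal pair and let $(Y,U)$ be a discrete optimal pair on an arbitrary mesh.
\begin{itemize}
\item[(a)] Assume {\rm(H1)} or {\rm(H2)}. There is $\lambda_0>0$ such that, for $\lambda\le\lambda_0$,
\[
\|y-\I Y\|+\sqrt\lambda\,\|u-\I U\|\le C\Big(\frac{\delta_t}{\sqrt\lambda}+h^2\Big).
\]
\item[(b)] For arbitrary smooth data and all $\e,\lambda\in(0,1]$,
\[
\|y-\I Y\|+\sqrt\lambda\,\|u-\I U\|\le C\Big(\frac{\delta_t}{\sqrt\lambda}+h^2+\lambda^K\Big).
\]
\end{itemize}
The numbers $\lambda_0$ and $C$ do not depend on $\e,\lambda,\delta_t$ or $h$.
\end{theorem}
\begin{proof}
In case (a) let $\tw=w^*$, given by Theorem \ref{thm_reg} with $j=6$. In case (b) let $\tw=w^{(2K)}$.
Then $|\tw|_6\le C$, and $|F\tw|_0$ is zero in case (a) and at most $C\lambda^K$ in case (b). We use the same symbol
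for the nodal values of $\tw$. Difference quotients are bounded by the corresponding derivatives,
so $\Delta_h\tq$, $A_h\ty$ and $J_h(\ty)$ are bounded by $C$ on every mesh. Also $J(\ty)\le C$. Taylor expansion about
the nodes at time $t_{n+1}$, with $\partial_t=\kappa^{-1}D$, gives
\[
\|F_h\tw\|_h\le C\big(|F\tw|_0+\delta_t/\kappa+h^2\big),\qquad \|\tw-\I\tw\|\le C(\delta_t/\kappa+h^2).
\]
Optimality implies $J(y)\le J(\ty)$ and $J_h(Y)\le J_h(\ty)$. For $\kappa\le\kappa_0$, Lemma \ref{lem_stab} yields
\[
\|(y,\kappa u)-\tw\|\le5\|F\tw\|,\qquad \|(\I Y,\kappa\I U)-\I\tw\|\le5\|F_h\tw\|_h .
\]
Both estimates follow by the triangle inequality. It remains to consider case (b) with $\kappa>\kappa_0$.
There the left side is bounded, because $J(y)$ and $J_h(Y)$ are, and $\lambda^K\ge\kappa_0^{2K}$.
\end{proof}

\begin{theorem}[Convergence of $\textbf S1^*$ in the maximum norm]\label{thm_max}
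Assume {\rm(H1)} and fix $\gamma\ge1$. There is $\lambda_0>0$ such that for each $\lambda\le\lambda_0$ there are
$C_\lambda,\eta_\lambda>0$ with the following property. For every $\e\in(0,1]$ and every mesh with
$h^\gamma\le\delta_t\le h^{1/\gamma}$ and $\delta_t+h^2\le\eta_\lambda$, the discrete optimal pair is unique, and
\[
\max_n\big\{\|y(t_n)-Y^n\|_{\infty,h}+\|p(t_n)-P^n\|_{\infty,h}\big\}\le C_\lambda(\delta_t+h^2).
\]
\end{theorem}
\begin{proof}
Put $\eta=\delta_t+h^2$, which we may assume to be at most one. The mesh condition gives $h\ge(\eta/2)^\gamma$ and
$\delta_t\ge(\eta/2)^{\gamma^2}$. So there is a positive integer $N$, depending only on $\gamma$, such that
\begin{equation}\label{chooseN}
\eta^Nh^{-2}(\delta_th^d)^{-1/2}\le C .
\end{equation}
If $|v|_{2N+6}\le C_\lambda$, Taylor expansion about the nodes at time $t_{n+1}$ gives
\begin{equation}\label{modified}
|F_hv-\mathcal Fv|\le C_\lambda\eta^{N+1},\qquad \mathcal Fv:=Fv+\eta\,G_h(v).
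\end{equation}
Here $\eta G_h$ collects the terms with a factor $\delta_t^ih^{2l}$, $1\le i+l\le N$. Thus $G_h(v)$ is a polynomial
in the derivatives of $v$ of order at most $2N+4$, with coefficients bounded by $C_\lambda$. It preserves evenness
because the stencils are symmetric.

Define $j_N=2N+6$ and $j_l=(12j_{l+1}+10)+2N+4$ for $l=N-1,\dots,0$. Choose $\lambda_0$ so small that
Theorem \ref{thm_reg} applies with $j=j_0$, and that Lemma \ref{lem_solve} applies with $\tw=w^*$, $\theta=0$ and
$j=j_1,\dots,j_N$. Starting from $v_0=w^*$, we construct pairs $v_l$ that satisfy the end conditions and
\begin{equation}\label{induct}
|v_l-w^*|_{j_l}\le C_\lambda\eta,\qquad |\mathcal Fv_l|_{j_l-2N-4}\le C_\lambda\eta^{l+1}.
\end{equation}
These bounds hold for $l=0$, since $Fw^*=0$. Given $v_l$ with $l<N$, Lemma \ref{lem_solve} provides $e_l$ with
$F'(w^*)e_l=-\mathcal Fv_l$ and $|e_l|_{j_{l+1}}\le C_\lambda\eta^{l+1}$. For $v_{l+1}=v_l+e_l$ we have
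\[
\mathcal Fv_{l+1}=\int_0^1\big(F'(v_l+se_l)-F'(w^*)\big)e_l\,ds+\eta\big(G_h(v_l+e_l)-G_h(v_l)\big).
\]
Both terms are bounded by $C_\lambda\eta^{l+2}$ in the required norm, which proves \eqref{induct}.

By \eqref{modified} and \eqref{induct}, $\|F_hv_N\|_h\le C_\lambda\eta^{N+1}$. If $\eta_\lambda$ is small, then
$|v_N|_4\le|w^*|_4+1$. So the discrete form of Lemma \ref{lem_stab} applies to $v_N$ with a number $B$ independent of
$\lambda$. After decreasing $\lambda_0$, the difference $Z=(Y,Q)-v_N$ satisfies
$\|Z\|_h\le C_\lambda\eta^{N+1}$ for any discrete minimizer. Every value of $Z$ not fixed by the end conditions
has weight at least $\delta_t(h/2)^d$ in $\|Z\|_h^2$. Hence \eqref{chooseN} gives
\[
\max|Z|+\max|\Delta_hZ|\le C_\lambda\eta .
\]
Together with \eqref{induct} this proves the error bound. For small $\eta_\lambda$ it also bounds $Y$ and
$\Delta_hQ$ independently of $\lambda$, and $J_h(Y)\le C$ by minimality. We may therefore apply Lemma \ref{lem_stab} to
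$(Y,Q)$ itself. Since $F_h(Y,Q)=0$, there is no other minimizer.
\end{proof}

\begin{remark}
Assume {\rm(H1)} and let $\lambda$ be small. Apply Lemma \ref{lem_stab} for the parameter $\e$, with $\tw$ equal to the
solution for another parameter $\e'$. This gives $\|w^*_\e-w^*_{\e'}\|\le C\kappa|\e^2-\e'^2|$.
So $w^*_\e$ converges at the rate $\e^2$ as $\e\to0$. By Theorem \ref{thm_reg} with $j=6$, the limit solves the
optimality system with $\e=0$. By Lemma \ref{lem_stab} its first component is the unique optimal admissible state for
$y_t=\Delta f(y)+u$, an equation which is backward parabolic for spinodal data.
\end{remark}

\begin{remark}
The theorems compare the computed pair with the optimal pair. They do not say that the exact solution of
\eqref{state} driven by $\I U$ stays near $y$, since the initial value problem remains unstable. They also say nothing
about solutions of $\textbf S1^*$ that do not minimize $J_h$.
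\end{remark}

\begin{remark}
The targets $0.1e^{\cos\pi x}(3t^2+1)$ and $0.5\cos(2\pi x_1)\cos(2\pi x_2)(e^{-0.1t}+2t)$ of \cite{GM} are
smooth, and their values lie in the spinodal interval on the time intervals used there. We have not computed $\lambda_0$, so we
do not claim that the values of $\lambda$ in those experiments are covered.
\end{remark}

\section{Analytical Illustration}\label{Section4}
Two sets of examples, both with $d=1$, show what can happen if the scheme is changed or if (H1) is dropped.

\subsection{Stability test for the four schemes}
For constant data, all four schemes have the same spatially constant solution. We linearize about it, keeping the
terminal condition and allowing a perturbation of the initial state. Let $z^n$ and $r^n$ be the amplitudes of the perturbations of
$Y^n$ and $Q^n$ along an eigenvector of $-\Delta_h$ with eigenvalue $\xi$. With $\sigma=\delta_t/\kappa$, equations
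\eqref{dstate}-\eqref{dadjoint} become
\begin{equation}\label{mode}
a_nz^{n+1}-bz^n=\sigma r^n,\qquad c_nr^n-r^{n+1}=-\sigma z^{n+1},\qquad r^{N_t}=0,
\end{equation}
where the coefficients depend on the scheme.

\begin{proposition}\label{prop_lin}
Fix $\lambda\in(0,1]$.
\begin{itemize}
\item[(a)] For $\textbf S1^*$ and any constant data, every solution of \eqref{mode} satisfies
$|z^{n+1}|^2+|r^n|^2\le\lambda\delta_t^{-2}|z^0|^2$ for all $n$, whatever $\e$, $\xi$ and the mesh.
\item[(b)] Let $y_0=\widehat y=0$, $\xi=1/(2\e^2)$ and $\delta_t\ge9\e^2$, and let $\delta_t/\sqrt\lambda$ be
sufficiently small. For $\textbf S2$ and for $\textbf S3$, \eqref{mode} has a solution with $z^{N_t}=1$ and
$|z^0|\le(9/10)^{T/\delta_t}$.
\item[(c)] Let $y_0=0$ and $\widehat y=1/2$. For each $\delta_t$ and all sufficiently small $h$, there are $\e\in(0,1]$
and an eigenvalue $\xi$ for which \eqref{mode} for $\textbf S1$ has a nonzero solution with $z^0=0$.
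\end{itemize}
\end{proposition}
\begin{proof}
Put $e_n=1+\delta_t\xi(f'(Y^n)+\e^2\xi)$.

(a) Here $a_n=c_n=e_{n+1}$ and $b=1$. Multiply the equations in \eqref{mode} by $r^n$ and $z^{n+1}$, subtract, and sum
over $n$. With $S^2=\sum_n(|z^{n+1}|^2+|r^n|^2)$ we get $\sigma S^2=-z^0r^0\le|z^0|S$.

(b) Let $\omega=\delta_t/(4\e^2)\ge9/4$. Then $c_n=1-\omega$, while $(a_n,b)$ is $(1+\omega,1+2\omega)$ for
$\textbf S2$ and $(1+5\omega,1+6\omega)$ for $\textbf S3$. The backward map $(z^{n+1},r^{n+1})\mapsto(z^n,r^n)$ has the matrix
$\operatorname{diag}(a_n/b,1/c_n)+O(\sigma)$, uniformly in $\omega$. Since $0<a_n/b\le11/13$ and $|1/c_n|\le4/5$,
its norm is at most $9/10$ for small $\sigma$. Apply it $N_t$ times to $(1,0)$.

(c) Here $a_n=e_{n+1}$, $c_n=e_n$ and $b=1$. The spatially constant solution is
\[
Y^n=\frac12-\frac{\cosh\big(\beta(N_t+\frac12-n)\big)}{2\cosh\big(\beta(N_t+\frac12)\big)},
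\qquad 2\sinh\frac\beta2=\sigma .
\]
It does not depend on $\e$ or $h$, and $f'(Y^0)=-1<f'(Y^n)$ for $n\ge1$. Take $\xi=4/h^2$ and $\e^2=s/\xi$. The
matrix of \eqref{mode} with $z^0=0$ has diagonal entries $a_n,c_n$, and its other entries do not depend on $h$. As $h\to0$
with $s$ fixed, its determinant divided by $(\delta_t\xi)^{2N_t}$ tends to
\[
\prod_{n=0}^{N_t-1}\big(s+f'(Y^n)\big)\big(s+f'(Y^{n+1})\big).
\]
This polynomial has a simple zero at $s=1$. So for small $h$ the determinant changes sign, and hence vanishes, at
some $s$ near $1$.
\end{proof}

The data in (b) and (c) satisfy (H1). Part (c) shows that the choice between $f'(Y^n)$ and $f'(Y^{n+1})$ in
\eqref{dadjoint} affects stability once $\e$ is unresolved.

\subsection{A target for which convergence is not uniform}
If $f'$ changes sign, a grid function can jump between any two values at which $f$ agrees. The CH equation permits only the
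jump selected by Maxwell's equal area rule. This leads to the following example.

\begin{proposition}\label{prop_jump}
Let $y_0=1/\sqrt3$. There are $c,\lambda_1>0$ such that for each $\lambda\le\lambda_1$ there is a smooth target,
depending on $\lambda$, with the following property. On all sufficiently fine meshes, and for all $\e\le h^2/6$, every
optimal pair and every discrete optimal pair satisfy
\[
\|y-\I Y\|+\|u-\I U\|\ge c .
\]
\end{proposition}
\begin{proof}
Let $\zeta_\pm(t)=(\cos t)/\sqrt3\pm\sin t$. Then $\zeta_+^2+\zeta_+\zeta_-+\zeta_-^2=1$, so
$f(\zeta_+)=f(\zeta_-)$. Put $\zeta=\zeta_+$ for $x<1/2$ and $\zeta=\zeta_-$ for $x\ge1/2$, and let $R=\sqrt{1+9T}$.
We claim that there is $c\in(0,1]$ such that every admissible state $y$, with control $u$, satisfies
\begin{equation}\label{gap}
\|y-\zeta\|\ge2c\qquad\text{whenever }\e\le c\text{ and }\|u\|\le R+1 .
\end{equation}

Otherwise there is a sequence along which $\e\to0$, $\|u\|\le R+1$ and $y\to\zeta$ in $L^2$. Put
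$\Psi(y)=(y^2-1)^2/4$, $\mu=f(y)-\e^2y_{xx}$ and $\mathcal E=\int_\Omega(\frac{\e^2}2y_x^2+\Psi(y))\,dx$.
Since $|\bar\mu|\le C(1+\mathcal E)$, we have
\[
\mathcal E'+\|\mu_x\|_0^2=(u,\mu)\le\|u\|_0\big(\|\mu_x\|_0+C(1+\mathcal E)\big).
\]
By Young's and Gronwall's inequalities, $\mathcal E$ is bounded and $\mu$ is bounded in $L^2H^1$. Testing the
definition of $\mu$ with $y^3$ bounds $y$ in $L^6(\Omega\times(0,T))$. Hence $y\to\zeta$ in $L^4$,
$\mu\rightharpoonup f(\zeta)$ in $L^2$, and $\e^2\|y_x\|^2=\langle\mu-f(y),y\rangle\to0$. It follows that
\[
\mathcal H:=\tfrac{\e^2}2y_x^2+\mu y-\Psi(y)\longrightarrow f(\zeta)\zeta-\Psi(\zeta)
\]
in distributions. On the other hand $\mathcal H_x=y\mu_x$ is bounded in $L^{3/2}$, so the limit has an
$x$-derivative in $L^{3/2}$. This is impossible, because its two values on either side of $x=1/2$ differ by
$\frac4{\sqrt3}\sin^3t\cos t$. This proves \eqref{gap}.

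Let $\lambda_1=c^2/(R+1)^2$ and $\lambda\le\lambda_1$. Choose a smooth $\widehat y$ with
$\|\widehat y-\zeta\|\le\kappa/2$. On fine meshes $\|\zeta-\widehat Y\|_h\le\kappa$ and
$\|\I\widehat Y-\zeta\|\le\kappa$. The nodal values of $\zeta$ satisfy the initial condition and
$\Delta_hf(\zeta)=0$. Since $|\zeta|,|\zeta_t|\le2$, we get $|A_h\zeta|\le\kappa(2+32\e^2h^{-4})\le3\kappa$.
Therefore $2J_h(Y)\le2J_h(\zeta)\le\lambda R^2$, which gives
\[
\|\I U\|\le R,\qquad \|\I Y-\zeta\|\le(R+1)\kappa\le c .
\]
If $\|u\|>R+1$, then $\|u-\I U\|\ge1\ge c$. Otherwise \eqref{gap} applies once $h^2/6\le c$, and
$\|y-\I Y\|\ge c$.
\end{proof}

\section{Conclusions}
For smooth data in the spinodal interval and a sufficiently small control cost, the global minimizers of the scheme
$\textbf S1^*$ approximate the OCP for the CH equation with first order in time and second order in space, uniformly in
$\e$. The mesh does not have to resolve either the length $\e$ or the time $\e^2$. For arbitrary smooth data the mean square
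estimate holds up to $O(\lambda^K)$ for every $K$. Proposition \ref{prop_jump} shows that Theorem \ref{thm_L2}(b) is false
without this term, but its target depends on $\lambda$. We have not decided whether, for fixed smooth data whose values cross
$\pm1/\sqrt3$, the term can be omitted for all sufficiently small $\lambda$.

\end{document}
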